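\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the spectral measure of the Stark operator with white noise potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the law of the spectral measure of $H=-d^2/dx^2-x+\sigma B'(x)$ on the whole line, where $B'$ is Gaussian white noise. For every $\sigma>0$, the renormalized trace of the resolvent is exactly Gaussian and defines a log-correlated field. Up to a constant factor, the spectral measure is the multiplicative chaos of this field when $\sigma^2\le2$. When $\sigma^2>2$, its conditional law given the field is that of the atomic dual chaos. We deduce the law of the eigenvalues and norming constants for $\sigma^2>2$, and the decay exponent of time-averaged survival probabilities in a bounded energy window for $\sigma^2<2$.
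\end{abstract}

\section{Introduction}

Gaussian beta ensembles are the spectra of Jacobi matrices with independent entries \cite{DE}. At the spectral edge, these matrices approximate the stochastic Airy operator $-d^2/dx^2+x+(2/\sqrt\beta)B'$ on a half line \cite{RRV}. Reflecting $x$ and removing the wall at the origin gives
\[
	H=-\frac{d^2}{dx^2}-x+\sigma B'(x)\quad\text{on }L^2(\R),\qquad \sigma^2=\frac4\beta ,
\]
where $B$ is a two-sided Brownian motion. This operator describes an electron in a disordered wire under a constant electric field. A field $F$ and a noise of strength $\sigma_0$ are reduced to it by scaling, with $\sigma^2=\sigma_0^2/F$.

The model has a delocalization transition, which was predicted by Prigodin \cite{Pr}. Delyon, Simon and Souillard \cite{DSS} proved such a transition for random Kronig--Penney models; see also \cite{FL}. Minami \cite{M92,M15} showed that the spectrum of $H$ is $\R$, and that it is pure point for $\sigma^2>2$ and singular continuous for $\sigma^2\le2$. Dimensions of spectral measures of other random Stark operators were computed in \cite{CK}. These works study solutions at one energy at a time, and do not give the law of the spectral measure.

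More is known for random Jacobi matrices. Duy \cite{Duy} treated the three classical beta ensembles by expanding the moments of the spectral measure to first order in the entries. This gives Gaussian fluctuations around a deterministic limit. At high temperature the limit is a Dirichlet process \cite{NTT}. For the semi-infinite matrix with growing entries, a relation with multiplicative cascades was suggested in \cite{BFS,Vir}. The result closest to ours is due to Chhaibi and Najnudel \cite{CN}. They identified the spectral measure of the infinite circular beta model with a Gaussian multiplicative chaos for $\beta\ge2$, and conjectured that the dual chaos of \cite{BJRV} appears for $\beta<2$.

For $H$ there is no small parameter, so a first order expansion as in \cite{Duy} is only formal. It would give a log-correlated Gaussian perturbation of Lebesgue measure. We show that this perturbation exponentiates exactly.

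Let us define the spectral measure. Almost surely, the equation $H\varphi=z\varphi$ has nonzero solutions $\varphi_z$ which are square integrable at $-\infty$, entire in $z$, real for real $z$, and satisfy
\begin{equation}\label{norm}
	\varphi_z(x)/\varphi_0(x)=e^{z\sqrt{|x|}}(1+o(1))\quad\text{as }x\to-\infty .
\end{equation}
This family is unique up to one constant factor. It is a form of the stochastic Airy function of \cite{LP}. Write $\hat u(\lambda)=\int u\varphi_\lambda\,dx$. The \emph{spectral measure of $H$} is the locally finite measure $\rho$ such that
\begin{equation}\label{rho}
	\langle u,f(H)u\rangle=\int f(\lambda)|\hat u(\lambda)|^2\rho(d\lambda)
\end{equation}
for all bounded Borel $f$ and compactly supported $u\in L^2(\R)$. Both objects are constructed in Section~2. Only the class $[\rho]$ of $\rho$ modulo positive constant factors is intrinsic.

Let $G(x,y;z)$ be the kernel of $(H-z)^{-1}$. For $z\notin\R$, we take $\sqrt{x+z}$ with positive imaginary part.

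\begin{theorem}\label{thm:gauss}
Let $\sigma>0$. For $z\notin\R$, the renormalized trace
\begin{equation}\label{Y}
	Y(z)=\lim_{a\to-\infty,\ b\to\infty}\int_a^b\Big(G(x,x;z)-\frac{i}{2\sqrt{x+z}}\Big)dx
\end{equation}
exists in probability and has an analytic version. It is a centered Gaussian process, and for $z,w$ in the upper half plane,
\[
	\E[Y(z)Y(w)]=0,\qquad \E[Y(z)\overline{Y(w)}]=-\frac{\sigma^2}{2(z-\bar w)^2}.
\]
\end{theorem}

For random matrices this process arises as a mesoscopic limit; see \cite{FKS}. Here the law is exact, although $Y$ is a nonlinear function of the noise.

The harmonic function $X(z)=2\Rea\int_i^zY(w)dw$ is a renormalized version of $-2\log|\det(H-z)|$. By Theorem~\ref{thm:gauss}, its boundary value is a centered Gaussian distribution with covariance
\begin{equation}\label{cov}
	\E[X(\lambda)X(\lambda')]=\sigma^2\log\frac{|\lambda+i||\lambda'+i|}{2|\lambda-\lambda'|}.
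\end{equation}
Let $X_\varepsilon$ be its convolution with a smooth compactly supported mollifier at scale $\varepsilon$. For $0<t\sigma\le\sqrt2$, the Gaussian multiplicative chaos of $tX$ is
\[
	M_t(d\lambda)=\lim_{\varepsilon\to0}c_\varepsilon e^{tX_\varepsilon(\lambda)}d\lambda .
\]
Here $c_\varepsilon=\varepsilon^{t^2\sigma^2/2}$, with an extra factor $\sqrt{\log(1/\varepsilon)}$ when $t\sigma=\sqrt2$. The limit exists vaguely in probability, has full support and has no atoms. See \cite{Ber,RV} for $t\sigma<\sqrt2$ and \cite{Lac,Pow} for $t\sigma=\sqrt2$. Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[\rm(i)] If $0<\sigma^2\le2$, then $[\rho]=[M_1]$ almost surely.
\item[\rm(ii)] If $\sigma^2>2$, put $\alpha=2/\sigma^2$. Conditionally on $X$, the class $[\rho]$ has the law of $[\sum_jc_j\delta_{\lambda_j}]$, where $\{(\lambda_j,c_j)\}$ is a Poisson process on $\R\times(0,\infty)$ with intensity $M_\alpha(d\lambda)\,c^{-1-\alpha}dc$.
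\end{itemize}
\end{theorem}

Thus the delocalization transition is the phase transition of multiplicative chaos. In the localized phase, we obtain a duality between strong and weak disorder.

\begin{corollary}\label{cor:loc}
Let $\sigma^2>2$, and let $I$ be a fixed bounded open interval. List the eigenvalues $\lambda_1,\lambda_2,\dots$ in $I$ by increasing $\|\varphi_{\lambda_j}\|_{L^2}$. The weights $\|\varphi_{\lambda_j}\|_{L^2}^{-2}/\rho(I)$ have the Poisson--Dirichlet law ${\rm PD}(2/\sigma^2,0)$ and are independent of $(X,(\lambda_j))$. Given $X$, the $\lambda_j$ are independent with common law $1_IM_\alpha/M_\alpha(I)$. This random probability measure has the same law as the normalized restriction to $I$ of the spectral measure with disorder $2/\sigma$.
\end{corollary}

In the delocalized phase, a second threshold appears at $\sigma^2=1/2$.

\begin{corollary}\label{cor:dyn}
Let $0<\sigma^2<2$. Almost surely, $\rho$ has exact dimension $1-\sigma^2/2$. Moreover, for every nonzero compactly supported $u\in L^2(\R)$ and every nonzero $\chi\ge0$ in $C_c(\R)$, as $T\to\infty$,
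\[
	\frac1T\int_0^T|\langle u,e^{-itH}\chi(H)u\rangle|^2dt=T^{-D+o(1)},\qquad
	D=\begin{cases}1-\sigma^2,&\sigma^2\le\frac12,\\(\sqrt2-\sigma)^2,&\sigma^2\ge\frac12.\end{cases}
\]
\end{corollary}

The idea is to integrate by parts in the noise, in the direction of the derivative of a product of two solutions. Every resulting term is a boundary term, except one which comes from the electric field. This yields a closed equation for $\rho$, valid in all phases, and a moment argument shows that it has only one solution.

Several ingredients have known origins. The Wronskian identity \eqref{wr} is classical \cite{PT}, and the expression it gives for Weyl functions is the Atiyah--Hitchin bracket \cite{FG,Van}. Our integration by parts is a form of the KMS condition \cite{AS} for the Poisson structure of the KdV equation. The diagonal Green function of white noise was used for that equation in \cite{KMV}. The moment recursion follows Aomoto's method \cite{Aom}. It corresponds to a beta ensemble with zero particles and negative $\beta$, which Fyodorov and Le Doussal \cite{FLD} used to predict moments of normalized chaos.

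Section~2 constructs $\rho$ and $Y$. Section~3 proves two exact identities on a half line. The law of $[\rho]$ is found in Section~4, and the last section completes the proofs.

\section{Weyl functions and the spectral measure}

A solution of $Hu=zu$ is a $C^1$ function with $du'=-(x+z)u\,dx+\sigma u\,dB$. The last term is defined pathwise by integration by parts, and Weyl theory applies \cite{EGNT}. We take the following facts from \cite{M92,M15}. Almost surely, $H$ is in the limit point case at both ends, and both $H$ and its Dirichlet restriction $H_a$ to $[a,\infty)$ have spectrum $\R$. We do not use the known spectral type.

A dot denotes $\partial/\partial z$, and $\langle\mu,f\rangle=\int f\,d\mu$. Put $\eta=\Ima z$, $k=\sqrt{x+z}$ and $\kappa(x)=\sqrt{|x|}$.

Let $s_z$ be the solution with $s_z(a)=0$ and $s_z'(a)=1$. For $\eta\ne0$, let $\psi_z$ be the solution which is square integrable at $+\infty$, with $\psi_z(a)=1$. The Green kernel of $H_a$ is $G_a(x,y)=s_z(x\wedge y)\psi_z(x\vee y)$. Define
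\[
	m=\frac{\psi_z'}{\psi_z},\qquad n=-\frac{s_z'}{s_z},\qquad g=s_z\psi_z=-\frac1{m+n},
\]
and put $\xi=m-ik$, $\tilde\xi=n-ik$. The function $m(x,z)$ depends only on the increments of $B$ to the right of $x$, and has the same law as $m(0,x+z)$. We have
\begin{equation}\label{weyl}
	|\psi_z|^2\Ima m=\eta\int_x^\infty|\psi_z|^2,\qquad \psi_z^2\dot m=\int_x^\infty\psi_z^2,\qquad |s_z|^2\Ima n=\eta\int_a^x|s_z|^2,
\end{equation}
and
\begin{equation}\label{herg}
	m(a,z)=\Rea m(a,i)+\int\Big(\frac1{\lambda-z}-\frac\lambda{1+\lambda^2}\Big)\nu_a(d\lambda).
\end{equation}
For compactly supported $u$, the spectral measure of $(H_a,u)$ is $|\int us_\lambda|^2\nu_a(d\lambda)$.

\begin{lemma}\label{lem:phi}
Almost surely, the family $\varphi_z$ of the introduction exists and is unique up to a constant factor. Both \eqref{norm} and $\varphi_z'/\varphi_z=\kappa+o(1)$ hold as $x\to-\infty$, locally uniformly in $z\in\C$.
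\end{lemma}
\begin{proof}
Fix $R$ and let $|z|<R$. The substitution $\varphi'/\varphi=\kappa-\zeta$ gives
\[
	d\zeta=(-2\kappa\zeta+\zeta^2+z+\kappa')dx-\sigma dB .
\]
With $K(x,y)=\exp(-2\int_y^x\kappa)$, we solve
\begin{equation}\label{fix}
	\zeta(x)=\int_{-\infty}^xK(x,y)(\zeta^2+z+\kappa')(y)dy-\sigma\int_{-\infty}^x\partial_yK(x,y)(B(x)-B(y))dy .
\end{equation}
Note that $K\le e^{-2\kappa(x)(x-y)}$ and $\int K\,dy=1/(2\kappa(x))+O(|x|^{-2})$. Almost surely, there is $C$ such that
\[
	|B(x)-B(y)|\le C|x|^{1/100}(|x-y|^{9/20}+|x-y|^2),\qquad y<x\le-1 .
\]
Since $\partial_yK$ is a probability density with distribution function $K$, the last term of \eqref{fix} is $O(|x|^{-1/5})$. Hence, for $x_0$ negative enough, \eqref{fix} defines a contraction of the ball $\sup_{x\le x_0}|x|^{1/6}|\zeta(x)|\le1$. Its fixed point $\zeta_z$ is analytic in $z$ and real for real $z$.

The difference $\delta=\zeta_z-\zeta_0$ satisfies $\delta=\int K((\zeta_z+\zeta_0)\delta+z)dy$. This gives first $\delta=O(|x|^{-1/2})$, and then $\delta=z/(2\kappa)+O(|x|^{-7/6})$. Set
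\[
	\varphi_0(x)=\exp\int_{x_0}^x(\kappa-\zeta_0),\qquad
	\varphi_z(x)=\varphi_0(x)\exp\Big(z\kappa(x)-\int_{-\infty}^x\Big(\delta-\frac z{2\kappa}\Big)\Big),
\]
and extend these solutions to $\R$. They have the stated properties. The limit point property and \eqref{norm} give uniqueness, so the constructions for different $R$ agree up to a constant.
\end{proof}

\begin{lemma}\label{lem:rho}
Put $\rho_a(d\lambda)=e^{-2\kappa(a)\lambda}\nu_a(d\lambda)$ and $c_a=2\kappa(a)\varphi_0(a)$. Almost surely, $c_a^{-2}\rho_a$ converges vaguely, as $a\to-\infty$, to a measure $\rho$ of full support which satisfies \eqref{rho}.
\end{lemma}
\begin{proof}
Let $|z|<R$, and let $x_0$ be as above. For $x\le x_0$,
\[
	s_z(x)=\varphi_z(a)\Big(\varphi_z(x)\int_a^{x_0}\varphi_z^{-2}+\varphi_z(x)\int_{x_0}^x\varphi_z^{-2}\Big).
\]
The second summand extends to a solution on $\R$ which does not depend on $a$. By Lemma~\ref{lem:phi},
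\[
	\int_a^{x_0}\varphi_z^{-2}=\frac{1+o(1)}{2\kappa(a)\varphi_z(a)^2},
\]
and this tends to infinity in modulus. Therefore $c_ae^{z\kappa(a)}s_z\to\varphi_z$, together with the $x$-derivative, locally uniformly in $(x,z)$.

It follows that $G_a\to G$ locally uniformly. Hence, for compactly supported $u$, the measures
\[
	\Big|\int u\,c_ae^{\lambda\kappa(a)}s_\lambda\,dx\Big|^2c_a^{-2}\rho_a(d\lambda)
\]
converge weakly to the spectral measure of $(H,u)$. The first factor tends to $|\hat u|^2$ locally uniformly, and near any given point we can choose $u$ with $\hat u\ne0$. This proves the convergence and \eqref{rho}. The support is full because $H$ has spectrum $\R$.
\end{proof}

We next record a deterministic bound. On a fixed bounded interval, normalize $B$ to vanish at one point, and let $\|B\|$ be its supremum norm. The vector $(u,(u'-\sigma Bu)/(1+\|B\|))$ solves a linear system with continuous coefficients of size $O(1+\|B\|)$. Thus the transfer matrices of $(u,u')$ depend continuously on $B$ and are bounded by $Ce^{C\|B\|}$, locally uniformly in $z$.

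In particular, if $|u(x)|^2+|u'(x)|^2=1$, then $u$ and $u'-\sigma Bu$ have Lipschitz constants at most $Ce^{C\|B\|}$. Integrating $u'$ over a short interval shows that $|u|$ reaches the level $e^{-C\|B\|}/C$ on either side of $x$, with a larger $C$. So $\int|u|^2$ has a lower bound of the same form on $[x-1,x]$ and on $[x,x+1]$. By \eqref{weyl}, locally uniformly in $z\notin\R$,
\begin{equation}\label{apriori}
	|m(x,z)|+|\Ima m(x,z)|^{-1}\le Ce^{C\|B\|},
\end{equation}
provided that the interval contains $[x,x+1]$. The same holds for $n(a+1,z)$, using $[a,a+1]$.

We write $Z=O_*(c)$ if $\E[|Z|^r]^{1/r}\le C_rc$ for every $r<\infty$, locally uniformly in $z\notin\R$.

\begin{lemma}\label{lem:ric}
\begin{itemize}
\item[\rm(i)] Fix $a$. As $x\to+\infty$, for every $N$,
\[
	\xi,\ \tilde\xi=O_*(x^{1/4}),\qquad \frac1{\Ima m},\ g=O_*(x^{-1/2}),\qquad \psi_z=O_*(x^{-N}),\qquad \E[\xi]=O(1).
\]
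\item[\rm(ii)] As $x\to-\infty$, $\xi=O_*(|x|^{-1/5})$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\eta>0$. Write $k=k_1+ik_2$, so that $2k_1k_2=\eta$. In the time $t=-x$, there is a Brownian motion $W$ such that
\begin{equation}\label{ric}
	dm=(m^2+k^2)dt+\sigma dW .
\end{equation}
The process $n$ satisfies the same equation in the time $t=x$. For a solution in the upper half plane, put $v=\Ima m$ and $U=|\xi|^2/v$. From $(v-k_1)^2\le Uv$ we get
\begin{equation}\label{v}
	v\le U+2k_1,\qquad 1/v\le(U+2k_1)/k_1^2 .
\end{equation}
Since $dv=(2v\Rea m+\eta)dt$, It\^o's formula gives, with $k_t=dk/dt$,
\[
	dU=\Big(-2k_2U+\frac{\sigma^2-\eta U-2\Rea(ik_t\bar\xi)}v\Big)dt+\frac{2\sigma\Rea\xi}v\,dW .
\]
We have $2|k_t\xi|/v\le\eta U/(2v)+1/(2\eta|k|^2)$ and $|k|^{-2}\le Ck_2$. So for $r\ge2$, the drift of $U^r$ is at most
\[
	rU^{r-1}\Big(-2k_2U+Ck_2+\frac{(2r-1)\sigma^2-\eta U/2}v\Big)\le-k_2U^r+C_rk_2(1+k_2).
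\]
In the last step we used \eqref{v} on the bounded range of $U$ where the numerator is positive. Localization and Fatou's lemma now give
\[
	\E[U(t)^r]\le\E[U(t_0)^r]+C_r\sup_{[t_0,t]}(1+k_2).
\]

For $n$, start at $x=a+1$ and use \eqref{apriori}. For $m$, start at $x=b$ from the value $ik$, and let $b\to\infty$; these solutions converge to $m$ because the Weyl disks shrink to a point. As $k_2$ decreases in $x$, we obtain $\E[U^r]\le C_r(1+k_2(x))$ for $m$, and $\E[U^r]\le C_r$ for $n$.

As $x\to+\infty$, we have $k_1\asymp\sqrt x$ and $U=O_*(1)$. The first four bounds in (i) follow from \eqref{v} and $|g|\le1/v$. By \eqref{weyl},
\[
	|\psi_z(x)|^2=\frac{v(a)}{v(x)}\exp\Big(-\eta\int_a^x\frac1v\Big).
\]
The Cauchy--Schwarz inequality bounds the exponential by $C_N(x^{-2}\int_{x/2}^xv)^N$, which is $O_*(x^{-N/2})$. Next, $\E[\xi]$ is an analytic function of $x+z$, so Cauchy's formula gives $\partial_x\E[\xi]=O(x^{1/4})$. By \eqref{ric},
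\[
	\partial_x\E[\xi]=-2ik\E[\xi]-\E[\xi^2]-i/(2k),
\]
and hence $\E[\xi]=O(1)$.

As $x\to-\infty$, we have $k_2\asymp|x|^{1/2}$. Since $r$ is arbitrary, $U$, $v$ and $\xi$ are $O_*(|x|^\varepsilon)$ for every $\varepsilon>0$. Integrating $dv/dt=-2k_2v+2v\Rea\xi+\eta$ over a unit interval improves this to $v=O_*(|x|^{-1/2+2\varepsilon})$. Now (ii) follows from $|\xi|^2=Uv$.
\end{proof}

\begin{lemma}\label{lem:Y}
The limits
\[
	Y_a(z)=\lim_{b\to\infty}\int_a^b\dot\xi(x,z)dx,\qquad Y(z)=\lim_{a\to-\infty}Y_a(z)
\]
exist in $L^2$, locally uniformly in $z\notin\R$, and have analytic versions. Formula \eqref{Y} holds in probability, and $\int_a^b(g-i/(2k))dx\to Y_a$ in $L^2$ as $b\to\infty$.
\end{lemma}
\begin{proof}
Let $\eta>0$ and $\ell=1/(m+ik)$. Then $|\ell|\le1/k_1$ and $\ell=(1-\xi\ell)/(2ik)$. Iterating this relation and using Lemma~\ref{lem:ric}, we find $\ell=1/(2ik)+O_*(|x|^{-3/4})$ at both ends. By \eqref{ric},
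\[
	\xi\,dt=d\log(m+ik)-(ik_t\ell-\tfrac12\sigma^2\ell^2)dt-\sigma\ell\,dW .
\]
Subtract the same identity at $z=i$. The difference of the logarithms is $O_*(|x|^{-1/4})$. That of the drifts is $O_*(|x|^{-5/4})$, and that of the stochastic integrands is $O_*(|x|^{-3/4})$. Hence $\int(\xi(x,z)-\xi(x,i))dx$ converges in $L^2$ at both ends, locally uniformly in $z$. Cauchy's formula gives the first assertion.

From $g'=g(m-n)$ and $\dot m'=-1-2m\dot m$ we get $(g\dot m)'=\dot m-g$. Therefore
\[
	\int_a^b\Big(g-\frac i{2k}\Big)dx=\int_a^b\dot\xi\,dx-[g\dot m]_a^b .
\]
Here $g(a)=0$, and $g\dot m=O_*(b^{-1/4})$ at $b$. The same identity and the same bound at $b$ hold for $G(x,x;z)=-1/(m-\varphi_z'/\varphi_z)$. In that case, the term at $a$ tends to zero in probability by Lemmas~\ref{lem:phi} and~\ref{lem:ric}(ii).
\end{proof}

\section{Two identities on a half line}

In this section $a$ is fixed, and $m(w)$ stands for $m(a,w)$. A \emph{test variable} is a random variable $\Phi=\Psi(\Lambda_1,\dots,\Lambda_r)$ of the following kind. The function $\Psi$ is bounded and has bounded continuous first derivatives. Each $\Lambda_j$ is a finite linear combination of variables $m(w)$ and $Y_a(w)$, $w\notin\R$, which is symmetric under conjugation and hence real.

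We define three operations on test variables by linearity, the chain rule, and the formulas
\begin{gather*}
	\nabla_xm(w)=-\psi_w(x)^2,\qquad \nabla_xY_a(w)=-\dot g(x,w),\\
	\mathcal A_zm(w)=\frac{(m(z)-m(w))^2}{z-w}-1,\\
	\mathcal B_zm(w)=\frac{m(z)-m(w)}{z-w},\qquad \mathcal B_zY_a(w)=-\frac{e(z,w)}{(z-w)^2}.
\end{gather*}
Here $e(z,w)=1$ if $z,w$ lie in opposite half planes, and $e(z,w)=0$ otherwise. Values at $z=w$ are defined by continuity. The operation $\mathcal A_z$ is used only when $\Phi$ does not involve $Y_a$.

The operation $\nabla$ is the functional derivative with respect to the potential $V$. Indeed, the resolvent formula gives
\[
	\delta\psi_w(x)/\delta V(y)=-G_a(x,y;w)\psi_w(y).
\]
Differentiating at $x=a$ gives $\nabla m$. For a perturbation supported in $[a,b]$, the variable $Y_b$ does not change, and $Y_a-Y_b$ equals $\partial_w\log\psi_w(b)$ plus a deterministic term. This gives $\nabla Y_a$.

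\begin{lemma}\label{lem:ibp}
Let $(u_1,u_2)$ be $(\psi_z,\psi_z)$ or $(s_z,\psi_z)$, and put $p=u_1u_2$ and $P=u_1'u_2'+k^2p$. Let $\Gamma(x,y)$ be $2\psi_z(x)G_a(x,y)\psi_z(y)$ or $G_a(x,y)^2$, respectively. For every $b>a$ and every test variable $\Phi$,
\begin{equation}\label{ibp}
	\E\Big[\Phi\Big(\Big[P(x)+\frac{\sigma^2}2\Gamma(x,x)\Big]_a^b-\int_a^bp\,dx\Big)\Big]=\sigma^2\,\E\int_a^bp'(x)\nabla_x\Phi\,dx .
\end{equation}
\end{lemma}
\begin{proof}
On $[a,b]$, replace $B$ by its linear interpolation on a grid $(x_j)$ of mesh $\delta$. The random potential $V=\sigma B'$ then takes independent values $V_j\sim\mathcal N(0,\sigma^2/\delta)$ on the cells. Since $u_l''=(V-k^2)u_l$, we have $P'=Vp'+p$. Thus
\[
	[P]_a^b-\int_a^bp\,dx=\sum_jV_j(p(x_{j+1})-p(x_j)).
\]
Multiply by $\Phi$, and integrate by parts in each $V_j$. As $\delta p(x)/\delta V(y)=-\Gamma(x,y)$, the expectation becomes
\begin{align*}
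	&\sigma^2\,\E\sum_j\frac{p(x_{j+1})-p(x_j)}\delta\int_{x_j}^{x_{j+1}}\nabla_y\Phi\,dy\\
	&\qquad-\sigma^2\,\E\Big[\Phi\sum_j\frac1\delta\int_{x_j}^{x_{j+1}}(\Gamma(x_{j+1},y)-\Gamma(x_j,y))dy\Big].
\end{align*}
When $\delta\to0$, the solutions converge in $C^1[a,b]$, locally uniformly in the spectral parameter. So the first sum tends to $\int p'\nabla\Phi$.

We can write $\Gamma(x,y)=\gamma(x\wedge y,x\vee y)$, where the functions $\gamma$ converge in $C^1$. The integrand in the second sum is then
\[
	(y-x_j)\partial_1\gamma(x_j,x_j)+(x_{j+1}-y)\partial_2\gamma(x_j,x_j)+o(\delta),
\]
uniformly in $j$. Hence that sum tends to $\frac12[\Gamma(x,x)]_a^b$. By \eqref{apriori}, all terms are bounded by $Ce^{C\|B\|}$ uniformly in $\delta$, with the norm taken on $[a,b+1]$. Dominated convergence completes the proof.
\end{proof}

\begin{theorem}\label{thm:half}
Let $z\notin\R$. If the test variable $\Phi$ does not involve $Y_a$, then
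\begin{equation}\label{L}
	\E[(\dot m(z)+m(z)^2+a+z)\Phi]=\frac{\sigma^2}2\E[\mathcal A_z\Phi].
\end{equation}
For every test variable $\Phi$,
\begin{equation}\label{S}
	\E[(Y_a(z)+\xi(a,z))\Phi]=\frac{\sigma^2}2\E[\mathcal B_z\Phi].
\end{equation}
\end{theorem}
\begin{proof}
We let $b\to\infty$ in \eqref{ibp}, beginning with its right side. Let $\tilde p=\tilde u_1\tilde u_2$ be a product of two solutions at $w\ne z$, and put
\[
	Q=(u_1\tilde u_1'-u_1'\tilde u_1)(u_2\tilde u_2'-u_2'\tilde u_2).
\]
The two factors have derivatives $(z-w)u_l\tilde u_l$. Thus $Q'=(z-w)(p\tilde p'-p'\tilde p)$, and
\begin{equation}\label{wr}
	2\int_a^bp'\tilde p\,dx=\Big[p\tilde p-\frac Q{z-w}\Big]_a^b .
\end{equation}
We need three cases. Subscripts denote the spectral parameter.
\[
\begin{array}{c|c|c|c}
p&\tilde p&Q&Q(a)\\\hline
\psi_z^2&\psi_w^2&\psi_z^2\psi_w^2(m_w-m_z)^2&(m(z)-m(w))^2\\
g_z&\psi_w^2&g_z\psi_w^2(m_w+n_z)(m_w-m_z)&m(z)-m(w)\\
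g_z&g_w&g_zg_w(n_z-n_w)(m_w-m_z)&0
\end{array}
\]
In the first two cases, the terms at $b$ tend to zero in $L^2$ by Lemma~\ref{lem:ric}. For the third, note that
\begin{equation}\label{g}
	g=\frac i{2k}(1+g(\xi+\tilde\xi))=\frac i{2k}+O_*(x^{-3/4}),
\end{equation}
and that $k/\sqrt x$ tends to the sign of $\eta$. Hence $g_zg_w\to0$ and $Q(b)\to e(z,w)$ in $L^2$.

These limits are locally uniform in $w\ne z$. By Cauchy's formula, the limits of the integrals extend to $w=z$ and can be differentiated in $w$. So the right side of \eqref{ibp} tends to $-\frac12\sigma^2\E[\mathcal A_z\Phi]$ when $p=\psi_z^2$, and to $-\frac12\sigma^2\E[\mathcal B_z\Phi]$ when $p=g$.

On the left side, $\Gamma(a,a)=0$ and $\Gamma(b,b)\to0$ in $L^2$. If $p=\psi_z^2$, then $P(a)=m(z)^2+a+z$, while $P(b)\to0$ and $\int_a^bp\to\dot m(z)$ in $L^2$. This proves \eqref{L}.

If $p=g$, then $P(a)=m(z)$, and $P=g(k^2-mn)=ik-g\xi\tilde\xi$ for $x>a$. Therefore
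\[
	[P]_a^b-\int_a^bg\,dx=-(g\xi\tilde\xi)(b)-\xi(a,z)-\int_a^b\Big(g-\frac i{2k}\Big)dx .
\]
By Lemma~\ref{lem:Y}, it remains to show that $(g\xi\tilde\xi)(b)\to0$ weakly in $L^2$. By \eqref{g}, this variable equals $i\xi\tilde\xi/(2k)+O_*(b^{-1/4})$, so it is bounded in $L^2$. Condition on the increments of $B$ to the left of $b$. They determine $\tilde\xi$ and are independent of $\xi$. As $\E[\xi]=O(1)$, the conditional expectation is $O_*(b^{-1/4})$. These $\sigma$-fields increase to the one generated by all increments, so the weak convergence follows.
\end{proof}

We now express these identities in terms of $\nu_a$. For real functions $f,h$, put
\[
	[f,h](\lambda,\lambda')=\frac{f(\lambda)h(\lambda')-f(\lambda')h(\lambda)}{\lambda-\lambda'},
\]
with the value $f'h-fh'$ on the diagonal.

For $f\in C_c^\infty(\R)$, choose a compactly supported almost analytic extension $\tilde f$. We take it symmetric under conjugation, supported over $\supp f$, and such that $\bar\partial\tilde f=O(|\eta|^3)$. Put
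\[
	\I_f[F]=\frac1\pi\int_\C\bar\partial\tilde f(z)F(z)d^2z .
\]
If $F$ is analytic near $\supp\tilde f$, the Helffer--Sj\"ostrand formula gives $\I_f[F]=0$ and $\I_f[F(z)/(\lambda-z)]=f(\lambda)F(\lambda)$. In particular, $\I_f[m]=\langle\nu_a,f\rangle$ and $\I_f[\dot m]=-\langle\nu_a,f'\rangle$.

\begin{corollary}\label{cor:nu}
Identity \eqref{S} remains true if some of the $\Lambda_j$ are of the form $\langle\nu_a,h\rangle$ with $h\in C_c^\infty(\R)$, where $\mathcal B_z\langle\nu_a,h\rangle=\langle\nu_a,h/(\lambda-z)\rangle$. Moreover, for $f,h\in C_c^\infty(\R)$, $T=\langle\nu_a,h\rangle$ and $\Psi\in C_b^1(\R)$,
\begin{equation}\label{Lnu}
	\E[\Psi(T)(\langle\nu_a,f'\rangle-\I_f[m^2])]=\frac{\sigma^2}2\E[\Psi'(T)\langle\nu_a^{\otimes2},[f,h]\rangle].
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{herg}, on bounded sets,
\[
	|m(w)|\le\frac{C|m(i)|}{|\Ima w|},\qquad \Big|\frac{m(z)-m(w)}{z-w}\Big|\le\frac{C|m(i)|}{|\Ima z\Ima w|}.
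\]
All moments of $m(i)$ are finite. We can therefore approximate $\I_h[m]$ by symmetric Riemann sums and pass to the limit in \eqref{L} and \eqref{S}. This proves the first assertion. For the second, apply $\I_f$ in the variable $z$, and use
\[
	\frac{(m(z)-m(w))^2}{z-w}=-\Big\langle\nu_a^{\otimes2},\Big[\frac1{\lambda-z},\frac1{\lambda-w}\Big]\Big\rangle.
\]
The same bounds justify Fubini's theorem.
\end{proof}

\section{The loop equation and its unique solution}

Let $\varrho$ be a locally finite random measure with full support. For a nonzero compactly supported weight $h\ge0$, put $\varrho^h=h\varrho/\langle\varrho,h\rangle$. We say that $\varrho$ satisfies the \emph{loop equation with parameter $\sigma$} if
\begin{equation}\label{W}
	\E\Big[\frac{\langle\varrho,f'\rangle}{\langle\varrho,h\rangle}+\frac{\sigma^2}2\frac{\langle\varrho^{\otimes2},[f,h]\rangle}{\langle\varrho,h\rangle^2}\Big]=0
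\end{equation}
for all $f,h\in C_c^\infty(\R)$ such that $h\ge0$ is nonzero and is positive on $\supp f$. This is a condition on the law of $[\varrho]$. With $q=f/h$, it reads
\begin{equation}\label{W2}
	\E\Big[\Big\langle\varrho^h,q'+q\frac{h'}h\Big\rangle+\frac{\sigma^2}2\langle(\varrho^h)^{\otimes2},[q,1]\rangle\Big]=0 .
\end{equation}
The variable in \eqref{W2} is bounded by a constant which depends only on $q$ and on $h$ near $\supp q$. So the equation extends to bounded pointwise limits of weights that agree near $\supp q$ and have a common compact support.

\begin{lemma}\label{lem:unique}
For each $\sigma>0$, the loop equation determines the law of $[\varrho]$.
\end{lemma}
\begin{proof}
Let $I=(-R,R)$, $\mu=1_I\varrho/\varrho(I)$ and $b_d=\langle\mu,\lambda^d\rangle$. By the preceding observation, \eqref{W} holds with $\mu$ in place of $\varrho$, for $f\in C_c^\infty(I)$ and polynomials $h$ which are positive on $\bar I$. It then holds for polynomials $f$ which vanish at $\pm R$. Indeed, these can be approximated from $C_c^\infty(I)$ with derivatives converging boundedly and pointwise on $I$.

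Given $d_1\ge\dots\ge d_r\ge1$, take
\[
	f=\lambda^{d_1+1}-R^2\lambda^{d_1-1},\qquad h=1-\sum_{j=2}^rt_j\lambda^{d_j},
\]
with small $t_j$. The coefficient of $t_2\cdots t_r$ in \eqref{W}, divided by $(r-1)!$, gives
\[
	\E\Big[\Big(\langle\mu,f'\rangle+\frac{r\sigma^2}2\langle\mu^{\otimes2},[f,1]\rangle\Big)\prod_{j\ge2}b_{d_j}-\frac{\sigma^2}2\sum_{j\ge2}\langle\mu^{\otimes2},[f,\lambda^{d_j}]\rangle\prod_{l\ne1,j}b_{d_l}\Big]=0 .
\]
The terms containing $R^2$ have total degree $\sum d_j-2$. For the others we use
\[
	\langle\mu^{\otimes2},[\lambda^{d_1+1},\lambda^d]\rangle=\sum_{l=d}^{d_1}b_lb_{d_1+d-l},\qquad0\le d\le d_1 .
\]
The extreme terms of this sum reproduce $b_{d_1}\cdots b_{d_r}$. There are two of them if $d=0$, and at most two otherwise. Every other term has the same total degree and a smaller sum of squared indices.

The coefficient of $\E[b_{d_1}\cdots b_{d_r}]$ is therefore at least
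\[
	d_1+1+r\sigma^2-(r-1)\sigma^2>0 .
\]
Induction on $\sum d_j$, and then on $\sum d_j^2$, determines all mixed moments of the bounded variables $b_d$. They determine the law of $\mu$, and $R$ is arbitrary.
\end{proof}

For a centered Gaussian field $X$ with covariance \eqref{cov}, let $\M=M_1$ if $\sigma^2\le2$. If $\sigma^2>2$, let $\M=\sum c_j\delta_{\lambda_j}$ be the measure in Theorem~\ref{thm:main}(ii).

\begin{lemma}\label{lem:chaos}
The measure $\M$ satisfies the loop equation with parameter $\sigma$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma^2\le2$. The covariance of $X_\varepsilon$ has the form
\[
	\sigma^2K_\varepsilon(\lambda-\lambda')+C_\varepsilon(\lambda)+C_\varepsilon(\lambda'),
\]
with smooth functions $K_\varepsilon$ and $C_\varepsilon$, where $K_\varepsilon$ is even. By scaling, $tK_\varepsilon'(t)$ is bounded uniformly in $(t,\varepsilon)$, and it tends to $-1$ uniformly away from $t=0$.

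Let $\mu_\varepsilon$ be the probability measure proportional to $he^{X_\varepsilon}d\lambda$. Integration by parts in $\lambda$, followed by Gaussian integration by parts, gives
\begin{align*}
	\E\langle\mu_\varepsilon,q'+qh'/h\rangle&=-\E\langle\mu_\varepsilon,qX_\varepsilon'\rangle
	=\sigma^2\E\iint q(\lambda)K_\varepsilon'(\lambda-\lambda')d\mu_\varepsilon^{\otimes2}\\
	&=\frac{\sigma^2}2\E\iint[q,1](\lambda,\lambda')(\lambda-\lambda')K_\varepsilon'(\lambda-\lambda')d\mu_\varepsilon^{\otimes2}.
\end{align*}
The terms with $C_\varepsilon$ cancel because $\mu_\varepsilon$ has mass one. Now $\mu_\varepsilon\to\M^h$ in probability, and $(\M^h)^{\otimes2}$ does not charge the diagonal. Bounded convergence yields \eqref{W2}.

Suppose next that $\sigma^2=2/\alpha>2$. Given $X$, the atoms of $h\M$ form a Poisson process with intensity $h^\alpha M_\alpha(d\lambda)c^{-1-\alpha}dc$. Thus $\M^h=\sum w_j\delta_{\lambda_j}$, where $(w_j)$ has the law ${\rm PD}(\alpha,0)$. The $\lambda_j$ are independent of each other and of $(w_j)$, with common law $\mu=h^\alpha M_\alpha/\langle M_\alpha,h^\alpha\rangle$.

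Since $\E\sum w_j^2=1-\alpha$ (see \cite{PY}), the conditional mean of the variable in \eqref{W2} is
\begin{align*}
	&\Big\langle\mu,q'+q\frac{h'}h\Big\rangle+\frac{1-\alpha}\alpha\langle\mu,q'\rangle+\langle\mu^{\otimes2},[q,1]\rangle\\
	&\qquad=\frac1\alpha\Big(\Big\langle\mu,q'+q\frac{(h^\alpha)'}{h^\alpha}\Big\rangle+\alpha\langle\mu^{\otimes2},[q,1]\rangle\Big).
\end{align*}
We have $(\alpha\sigma)^2/2=\alpha<1$. So this expression has mean zero by the first case, applied to the field $\alpha X$ and the weight $h^\alpha$.
\end{proof}

\begin{theorem}\label{thm:law}
For every $\sigma>0$, the spectral measure $\rho$ satisfies the loop equation with parameter $\sigma$. Consequently, $[\rho]$ and $[\M]$ have the same law.
\end{theorem}
\begin{proof}
Fix $f,h$ as in \eqref{W}, and write $\kappa=\kappa(a)$. Apply \eqref{Lnu} to $f_a=e^{-2\kappa\lambda}f$ and $h_a=e^{-2\kappa\lambda}h$, so that $T=\langle\rho_a,h\rangle$. Because $m^2=(m+\kappa)^2-2\kappa m-\kappa^2$, we obtain
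\begin{equation}\label{pre}
	\E[\Psi(T)(\langle\rho_a,f'\rangle-R_a)]=\frac{\sigma^2}2\E[\Psi'(T)\langle\rho_a^{\otimes2},[f,h]\rangle],
\end{equation}
where $R_a=\I_{f_a}[(m+\kappa)^2]$.

To estimate $R_a$, choose a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $\{h>0\}$ and equal to one near $\supp f$. The function
\[
	F(z)=m(z)+\kappa-\int\frac{\chi(\lambda)\nu_a(d\lambda)}{\lambda-z}
\]
is analytic near the support of $\tilde f_a$. Expanding the square gives
\[
	R_a=2\langle\rho_a,fF\rangle-\langle(\chi\nu_a)^{\otimes2},[f_a,1]\rangle .
\]
Put $\epsilon_a=|m(a,i)+\kappa|$. Then $\int(1+\lambda^2)^{-1}d\nu_a=\Ima m(a,i)\le\epsilon_a$. Comparing $F(\lambda)$ with $F(i)$ by means of \eqref{herg}, we find $|F|\le C\epsilon_a$ on $\supp f$. Since $\chi\le Ch$, it follows that
\[
	|R_a|\le CT(\epsilon_a+e^{C\kappa}T),
\]
where $C$ is deterministic and independent of $a$. By Lemma~\ref{lem:ric}(ii), $\E[\epsilon_a]\to0$ as $a\to-\infty$. We also have
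\[
	|\langle\rho_a,f'\rangle|\le CT,\qquad|\langle\rho_a^{\otimes2},[f,h]\rangle|\le CT^2 .
\]

Let $\theta$ be a smooth function equal to one on $[0,1]$ and to zero on $[2,\infty)$. In \eqref{pre}, take $\Psi(t)=\theta(e^{\kappa^2}t)/(t+\delta)$ for $t\ge0$. Both $t\Psi(t)$ and $t^2\Psi'(t)$ are bounded uniformly in $a$ and $\delta$, so we may let $\delta\to0$. Moreover,
\[
	\E|\Psi(T)R_a|\le C(\E[\epsilon_a]+e^{C\kappa-\kappa^2})\to0\quad\text{as }a\to-\infty .
\]
By Lemmas~\ref{lem:phi} and~\ref{lem:rho}, $T=\exp(-(4/3+o(1))\kappa^3)$ almost surely. Hence eventually $\Psi(T)=1/T$ and $\Psi'(T)=-1/T^2$. Lemma~\ref{lem:rho} and bounded convergence now turn \eqref{pre} into \eqref{W}. The last assertion follows from Lemmas~\ref{lem:unique} and~\ref{lem:chaos}.
\end{proof}

\section{The Gaussian field and the proofs of the main results}

It remains to find the joint law of $Y$ and $[\rho]$. Let $L=\sum_jc_jY(z_j)$ be a finite linear combination which is symmetric under conjugation, and put
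\[
	v_L=-\frac{\sigma^2}2\sum_{j,l}\frac{c_jc_l\,e(z_j,z_l)}{(z_j-z_l)^2},\qquad \tau(\lambda)=\frac{\sigma^2}2\sum_j\frac{c_j}{\lambda-z_j}.
\]
Terms with $e(z_j,z_l)=0$ are omitted. We use the bounded functionals
\[
	A(\varrho)=\prod_{j=1}^r\langle\varrho^h,f_j\rangle,\qquad r\ge0,
\]
where the $f_j$ are smooth and $h\ge0$ is a nonzero function in $C_c^\infty(\R)$. Write $\partial_\tau A(\varrho)$ for the derivative of $A(e^{t\tau}\varrho)$ at $t=0$. It is also bounded.

\begin{lemma}\label{lem:stein}
For every $\Theta\in C_b^1(\R)$,
\begin{equation}\label{stein}
	\E[L\Theta(L)A(\rho)]=v_L\E[\Theta'(L)A(\rho)]+\E[\Theta(L)\partial_\tau A(\rho)].
\end{equation}
\end{lemma}
\begin{proof}
Put $L_a=\sum c_jY_a(z_j)$. By Corollary~\ref{cor:nu}, we may apply \eqref{S} to
\[
	\Phi=\Theta(L_a)\prod_{j=1}^r\frac{\langle\rho_a,hf_j\rangle}{\langle\rho_a,h\rangle+\delta},\qquad\delta>0 .
\]
Indeed, $|\langle\rho_a,hf_j\rangle|\le C\langle\rho_a,h\rangle$, so the quotients agree with $C_b^1$ functions on the range of their arguments. Take $z=z_j$, multiply by $c_j$, sum over $j$, and let $\delta\to0$. This gives
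\[
	\E\Big[\Big(L_a+\sum_jc_j\xi(a,z_j)\Big)\Theta(L_a)A(\rho_a)\Big]=\E[v_L\Theta'(L_a)A(\rho_a)+\Theta(L_a)\partial_\tau A(\rho_a)].
\]
As $a\to-\infty$, we have $L_a\to L$ and $\xi(a,z_j)\to0$ in $L^2$. The functionals of $\rho_a$ converge boundedly by Lemma~\ref{lem:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Existence and analyticity were shown in Lemma~\ref{lem:Y}. For $A=1$, identity \eqref{stein} says that the characteristic function $\phi$ of $L$ satisfies $\phi'(t)=-v_Lt\phi(t)$. Thus $L\sim\mathcal N(0,v_L)$. Since $Y(\bar z)=\overline{Y(z)}$, every real linear combination of real and imaginary parts of values of $Y$ is of the form $L$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $L$ is Gaussian, \eqref{stein} extends by truncation to $\Theta(L)=e^{tL}$. The functional $A_t(\varrho)=A(e^{(1-t)\tau}\varrho)$ has the same form as $A$. By \eqref{stein},
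\[
	\frac d{dt}\E[e^{tL-t^2v_L/2}A_t(\rho)]=0 .
\]
Comparing $t=0$ with $t=1$, we get
\begin{equation}\label{CM}
	\E[e^{L-v_L/2}A(\rho)]=\E[A(e^\tau\rho)].
\end{equation}

The same identity holds for the measure $\M$ built from $X$. Indeed, by the Cameron--Martin theorem, the density $e^{L-v_L/2}$ shifts $X$ by $\E[LX(\cdot)]$, which is $\tau$ plus a constant. This multiplies $M_t$ by $e^{t\tau}$, up to a constant. In the atomic case, multiplying the intensity by $e^{\alpha\tau}$ has the same effect in law as multiplying each mass $c_j$ by $e^{\tau(\lambda_j)}$.

By Theorem~\ref{thm:law}, the right side of \eqref{CM} is the same for $\rho$ and $\M$. Hence $\E[e^LA(\rho)]=\E[e^LA(\M)]$ for all $L$ and $A$. The uniqueness of Laplace transforms and the Stone--Weierstrass theorem show that $(Y,\rho^h)$ and $(Y,\M^h)$ have the same law for every $h$. So $(X,[\rho])$ and $(X,[\M])$ have the same law. This is (ii). It also gives (i), because $M_1$ is a function of $X$.
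\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loc}]
An eigenfunction at $\lambda$ is a multiple of $\varphi_\lambda$, so \eqref{rho} gives $\rho(\{\lambda\})=\|\varphi_\lambda\|_{L^2}^{-2}$. Given $X$, the Poisson intensity on $I\times(0,\infty)$ is a product measure. The normalized ranked masses therefore have the law ${\rm PD}(\alpha,0)$, whatever the value of $M_\alpha(I)$. Their locations are independent of them and of each other, with law $1_IM_\alpha/M_\alpha(I)$. Finally, $\alpha X$ has covariance \eqref{cov} with $\sigma$ replaced by $2/\sigma$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dyn}]
We use two known facts on subcritical chaos \cite{Bert,RV}. For $0<\gamma,\gamma'<\sqrt2$, write $N_\gamma=M_{\gamma/\sigma}$.
\begin{itemize}
\item[(a)] If $0<r<2/\gamma^2$, then $\E[N_\gamma(J)^r]\le C|J|^{(1+\gamma^2/2)r-\gamma^2r^2/2}$ for intervals $J$ in a fixed compact set.
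\item[(b)] Almost surely, for $N_{\gamma'}$-almost every $\lambda$, we have $N_\gamma([\lambda-\delta,\lambda+\delta])=\delta^{1+\gamma^2/2-\gamma\gamma'+o(1)}$ as $\delta\to0$.
\end{itemize}
The dimension statement is (b) with $\gamma=\gamma'=\sigma$.

For an interval $I$ with rational endpoints, put $S_\delta=\sum_JN_\sigma(J\cap I)^2$, where $J$ runs over the dyadic intervals of length $\delta$. Take $r=\min(2,\sqrt2/\sigma)$. Since $S_\delta\le(\sum_JN_\sigma(J\cap I)^r)^{2/r}$, fact (a) and the Borel--Cantelli lemma give $S_\delta\le\delta^{D-o(1)}$.

For the lower bound, use Egorov's theorem to choose a compact set in the interior of $I$, of positive $N_{\gamma'}$-measure, on which (b) holds uniformly for $\gamma\in\{\sigma,\gamma'\}$. This set meets at least $\delta^{-1+\gamma'^2/2+o(1)}$ of the intervals $J$. Consequently,
\[
	S_\delta\ge\delta^{1+\sigma^2-2\sigma\gamma'+\gamma'^2/2+o(1)}.
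\]
Letting $\gamma'\uparrow\min(2\sigma,\sqrt2)$ along a sequence, we obtain $S_\delta=\delta^{D+o(1)}$, almost surely for all such $I$.

The amplitude in the corollary is the Fourier transform of $\mu=\chi|\hat u|^2\rho$. The function $\hat u$ is entire, and it is not identically zero by \eqref{rho}. So $\mu$ lies between positive multiples of the restrictions of $N_\sigma$ to two rational intervals. Comparison with Fej\'er kernels shows that $T^{-1}\int_0^T|\hat\mu(t)|^2dt$ is comparable to $\sum_J\mu(J)^2$ when $|J|\asymp1/T$. The result follows.
\end{proof}

\begin{remark}
The loop equation is invariant under $\lambda\mapsto c\lambda+d$ for all real $c\ne0$ and $d$. Hence so is the law of $[\rho]$. Of these symmetries, only the translations are evident from the definition of $H$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:half} is exact for every $a$, but we have identified the law of the spectral measure only on the whole line. For finite $a$, the term $m^2$ in \eqref{L} does not disappear, and Lemma~\ref{lem:unique} does not apply.
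\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AS} Z. Ammari and V. Sohinger, Gibbs measures as unique KMS equilibrium states of nonlinear Hamiltonian PDEs, Rev. Mat. Iberoam. 39 (2023).
\bibitem{Aom} K. Aomoto, Jacobi polynomials associated with Selberg integrals, SIAM J. Math. Anal. 18 (1987).
\bibitem{BJRV} J. Barral, X. Jin, R. Rhodes and V. Vargas, Gaussian multiplicative chaos and KPZ duality, Comm. Math. Phys. 323 (2013).
\bibitem{Ber} N. Berestycki, An elementary approach to Gaussian multiplicative chaos, Electron. Commun. Probab. 22 (2017).
\bibitem{Bert} F. Bertacco, Multifractal analysis of Gaussian multiplicative chaos and applications, Electron. J. Probab. 28 (2023).
\bibitem{BFS} J. Breuer, P. J. Forrester and U. Smilansky, Random discrete Schr\"odinger operators from random matrix theory, J. Phys. A 40 (2007).
\bibitem{CN} R. Chhaibi and J. Najnudel, On the circle, Gaussian multiplicative chaos and beta ensembles match exactly, arXiv:1904.00578.
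\bibitem{CK} M. Christ and A. Kiselev, Absolutely continuous spectrum of Stark operators, Ark. Mat. 41 (2003).
\bibitem{DSS} F. Delyon, B. Simon and B. Souillard, From power pure point to continuous spectrum in disordered systems, Ann. Inst. H. Poincar\'e Phys. Th\'eor. 42 (1985).
\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, J. Math. Phys. 43 (2002).
\bibitem{Duy} T. K. Duy, On spectral measures of random Jacobi matrices, arXiv:1601.01146.
\bibitem{EGNT} J. Eckhardt, F. Gesztesy, R. Nichols and G. Teschl, Weyl--Titchmarsh theory for Sturm--Liouville operators with distributional potentials, Opuscula Math. 33 (2013).
\bibitem{FG} L. Faybusovich and M. Gekhtman, Poisson brackets on rational functions and multi-Hamiltonian structure for integrable lattices, Phys. Lett. A 272 (2000).
\bibitem{FL} R. L. Frank and S. Larson, On the spectrum of the Kronig--Penney model in a constant electric field, Probab. Math. Phys. 3 (2022).
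\bibitem{FKS} Y. V. Fyodorov, B. A. Khoruzhenko and N. J. Simm, Fractional Brownian motion with Hurst index $H=0$ and the Gaussian unitary ensemble, Ann. Probab. 44 (2016).
\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal, Moments of the position of the maximum for GUE characteristic polynomials and for log-correlated Gaussian processes, J. Stat. Phys. 164 (2016).
\bibitem{KMV} R. Killip, J. Murphy and M. Visan, Invariance of white noise for KdV on the line, Invent. Math. 222 (2020).
\bibitem{Lac} H. Lacoin, Critical Gaussian multiplicative chaos revisited, Ann. Inst. H. Poincar\'e Probab. Stat. 60 (2024).
\bibitem{LP} G. Lambert and E. Paquette, Strong approximation of Gaussian $\beta$-ensemble characteristic polynomials: the edge regime and the stochastic Airy function, arXiv:2009.05003.
\bibitem{M92} N. Minami, Random Schr\"odinger operators with a constant electric field, Ann. Inst. H. Poincar\'e Phys. Th\'eor. 56 (1992).
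\bibitem{M15} N. Minami, Definition and self-adjointness of the stochastic Airy operator, arXiv:1401.0853.
\bibitem{NTT} F. Nakano, H. D. Trinh and K. D. Trinh, The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes, arXiv:2601.13674.
\bibitem{PY} J. Pitman and M. Yor, The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator, Ann. Probab. 25 (1997).
\bibitem{PT} J. P\"oschel and E. Trubowitz, \emph{Inverse Spectral Theory}, Academic Press, 1987.
\bibitem{Pow} E. Powell, Critical Gaussian multiplicative chaos: a review, Markov Process. Related Fields 27 (2021).
\bibitem{Pr} V. N. Prigodin, One-dimensional disordered system in an electric field, Sov. Phys. JETP 52 (1980).
\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).
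\bibitem{RV} R. Rhodes and V. Vargas, Gaussian multiplicative chaos and applications: a review, Probab. Surv. 11 (2014).
\bibitem{Van} K. L. Vaninsky, The Atiyah--Hitchin bracket and the open Toda lattice, J. Geom. Phys. 46 (2003).
\bibitem{Vir} B. Vir\'ag, Operator limits of random matrices, Proc. ICM Seoul 2014; arXiv:1804.06953.
\end{thebibliography}

\end{document}
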